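# Global Krylov-Type Complexity with Minimal Memory for Indefinite and Narrowly Clustered Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-term recurrence methods such as Min-AM converge at a rate set by the Hessian spectrum, but this is known only near a solution. We ask whether the spectrum alone controls the cost of solving $\nabla f(x)=0$ from an arbitrary starting point. We assume that $f$ is $C^2$ and that all its Hessians have their eigenvalues in a known compact set $S\subset\mathbb R\setminus\{0\}$, with condition number $\kappa$. We do not assume convexity, fixed eigenspaces or a Lipschitz Hessian. Let $n$ be the worst-case number of steps that a full-memory Krylov method needs to halve a linear residual on $S$.

Suppose that $S$ consists of $k$ intervals with relative separation $\gamma$, and that their relative widths are at most an inverse polynomial in $k$, $n$, $1/\gamma$ and $\log(e\kappa)$. We construct a cycle of plain gradient steps that halves $\|\nabla f\|$ globally, in every dimension. Its length is linear in $k$, up to a logarithmic term, and polynomial in $n$. For arbitrary $S$, we give a method that stores one vector pair and needs $\mathcal O(\kappa^2\log(1/\epsilon))$ gradients. Together, the two methods handle an arbitrary bulk of eigenvalues with narrow, distant outlying clusters.

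## 1 Introduction

We consider the equation

$$\nabla f(x)=0,\qquad x\in\mathbb R^d. \tag{1}$$

It covers smooth minimization, saddle-point problems and fixed-point problems with a symmetric Jacobian. For quadratic $f$, its difficulty is a matter of polynomial approximation. If the eigenvalues lie in $S$, the worst-case number of Krylov steps needed to halve the residual is

$$n(S)=\min\Big\{\deg p:\ p(0)=1,\ \max_{\lambda\in S}|p(\lambda)|\le\tfrac12\Big\}. \tag{2}$$

For a clustered spectrum, this can be exponentially smaller than bounds based on the condition number.

Wei, Bao, Liu and Yang [1] showed that Min-AM, a variant of Anderson mixing (AM) with one stored vector pair, attains the polynomial bound on strongly convex quadratics. For nonlinear problems they obtained the bound up to a second-order term, near a minimizer with a Lipschitz Hessian. This leaves open whether the benefit of the spectrum is only local.

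A global analysis cannot compare $f$ with a single quadratic. Even when the eigenvalues barely move, the eigenspaces can rotate, and two Hessians can differ by as much as their norms. The long steps that exploit small eigenvalues then amplify the discrepancy.

Our contributions are as follows. All bounds hold from every starting point and in every dimension, and the methods are given $S$.

1. For $k$ sufficiently narrow, separated clusters of either sign (Assumption 2), a fixed cycle of gradient steps halves the gradient norm. Its length is polynomial in $k$ and $n(S)$, up to a logarithmic term (Theorem 2). No historical vectors are stored.
2. For every uniformly nonsingular Hessian, a method with one vector pair converges linearly, using $\mathcal O(\kappa^2\log(1/\epsilon))$ gradients (Theorem 1).
3. The two methods combine to treat an arbitrary bulk with narrow, distant outlying clusters (Theorem 3).

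The main tool is a nonlinear substitute for the spectral decomposition of the residual. It has one component for each cluster. Each component obeys the linear recursion up to a small error, and together the components control the gradient.

## 2 Related work

**Anderson mixing.** The analyses in [1, 2] compare restarted AM with an auxiliary run on the linearized problem. They are local and use a Lipschitz Jacobian.

**Clustered spectra.** The closest result is the Big-Step-Little-Step method of Kelner et al. [3]. It minimizes a sum of $k$ strongly convex functions acting on fixed orthogonal subspaces, and its complexity bound contains the factor $\log^{k-1}\kappa$. Their lower bound without orthogonality constrains the spectra of the summands, whereas we constrain the spectrum of $\nabla^2f$ itself. For narrow clusters, Theorem 2 removes the decomposition, the convexity and the exponential overhead in $k$.

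Cyclical step sizes have been analyzed locally [4], and for two clusters attached to fixed, weakly interacting subspaces [5]. For general nonquadratic functions, the spectrum-dependent bounds of [6, 7] assume regularity of the Hessian.

**Indefinite problems.** Hamiltonian gradient descent [8] minimizes $\|\nabla f\|^2$. It uses Hessian-vector products, and its rate depends on a Lipschitz constant of the Hessian. Theorem 1 needs neither.

**Borrowed ideas.** Treating errors as an enlargement of the clusters follows Greenbaum's analysis of finite-precision conjugate gradients [9]. The near-linearity of maps with small distortion goes back to John [10]. Our schedule is a form of Leja ordering [11], with long and short steps interleaved as in [3, 12]. The comparison of dyadic and logarithmic energies is due to Benjamini and Peres [13]. The two-point method resembles the dimer method [14], and its Lyapunov function is of a kind used for gradient descent-ascent [15].

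## 3 Methodology

### 3.1 Problem setting

Norms are Euclidean and arithmetic is exact. We write $g=\nabla f$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** $f\in C^2(\mathbb R^d)$, and for every $x$ the eigenvalues of $\nabla^2f(x)$ lie in a compact set $S\subset\mathbb R\setminus\{0\}$.

Let $\mu$ and $L$ be the smallest and largest moduli in $S$, and let $\kappa=L/\mu$. Under Assumption 1, problem (1) has a unique solution $x^*$, and $\mu\|x-x^*\|\le\|g(x)\|$ (Lemma 1).

**Remark 1.** The bound (2) is attained by a quadratic with spectrum in $S$ [16, Section 3.1]. Hence every method that stays in $x_0$ plus the span of the observed gradients needs $n(S)$ evaluations in the worst case. This includes full-memory AM.

### 3.2 The two-point method

Starting from $x_0$ and $a_0=0$, compute

$$g_i^\pm=g(x_i\pm a_i),\qquad x_{i+1}=x_i-\frac{g_i^+-g_i^-}{4L},\qquad a_{i+1}=\frac{g_i^++g_i^-}{8L}. \tag{3}$$

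**Theorem 1.** *Under Assumption 1, for every $x_0$,*

$$\|g(x_i)\|^2\le 6\Big(1-\frac1{10\kappa^2}\Big)^i\|g(x_0)\|^2.$$

*The same bound holds with $40$ in place of $10$ if each gradient is evaluated with relative error at most $c/\kappa^2$.*

**Remark 2.** For $S=[-L,-\mu]\cup[\mu,L]$, we have $n(S)=\Theta(\kappa)$ [16, Section 3.1]. Halving the gradient then costs $\mathcal O(n(S)^2)$ evaluations.

### 3.3 The scheduled gradient method

**Assumption 2.** $S=I_1\cup\dots\cup I_k$, where $I_j=\{\lambda\in\mathbb R:|\lambda-\lambda_j|\le\delta_j|\lambda_j|\}$ and the centers $\lambda_j$ are nonzero real numbers. For some $\gamma\in(0,\frac12]$, and with $n=n(S)$,

$$|\lambda_i-\lambda_j|\ge\gamma\max\{|\lambda_i|,|\lambda_j|\}\quad(i\ne j),\qquad 0<\delta_j\le Q^{-C_0},\qquad Q:=\frac{2kn\log(e\kappa)}{\gamma}. \tag{4}$$

Here $C_0$ is a sufficiently large absolute constant.

Define

$$h_j=\delta_j^{1/2}|\lambda_j|,\qquad z_j=\lambda_j-h_j,\qquad \eta_j=\delta_j^{1/5},\qquad r_j=\delta_j^{1/20}.$$

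The *octave* of cluster $j$ is the integer $t(j)$ for which $\bar z_j:=2^{-t(j)}|z_j|\in(\frac12,1]$.

For $l,m$ in the same octave, let $\rho(l,m)$ be the largest of $r_l$, $r_m$, and the length of the shortest dyadic interval $(i2^{-q},(i+1)2^{-q}]$ containing $\bar z_l$ and $\bar z_m$. This length is zero if the two points coincide. Then

$$r_l\le\rho(l,m)\le\tfrac12,\qquad \rho(l,m)\le\max\{\rho(l,j),\rho(j,m)\}.$$

Algorithm 1 keeps a scalar weight $W_l$ that predicts the size of the residual in cluster $l$. Before taking a step in one octave, it damps all higher octaves.

**Algorithm 1** One cycle of the scheduled gradient method

**Input:** $x$. Set $W_l=1$ for all $l$, and write $M=\max_lW_l$.

**While** a round is open or $M>Q^{-C_2}$, perform one *action*:

1. Select the highest octave $t$ that has an open round or contains some $l$ with $W_l\ge M/4$.
2. If octave $t$ has no open round, open one. Its *pivot* $j$ maximizes $W_j$ in that octave. Its list consists of $z_j,-z_j$, followed by eight copies of the pair $2^t,-2^t$.
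3. If the list is nonempty, remove its first entry $\zeta$. Set $x\leftarrow x-g(x)/\zeta$, and set $W_l\leftarrow2^{t(l)-t+2}W_l$ for all $l$ with $t(l)>t$.
4. Otherwise, close the round and set $W_l\leftarrow\rho(l,j)W_l$ for all $l$ with $t(l)=t$.

**Return** $x$.

The absolute constant $C_2$ is fixed in Appendix B.4. The step sizes depend only on $S$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 stops after*

$$N\le(k+\log Q)\,(2n)^{C}$$

*gradient steps. For every input $x_0$, its output satisfies $\|g(x_N)\|\le\frac12\|g(x_0)\|$.*

**Remark 3.** Take $\lambda_j=\pm2^j$ with arbitrary signs, and $\delta_j=2^{-k^2}$. For large $k$, the polynomial $\prod_j(1-\lambda/\lambda_j)$ shows that $n\le k$, and Assumption 2 holds. The cycle therefore has polynomial length in $k$. Even when all signs are positive, the bound for Nesterov's method is of order $2^{k/2}$.

**Remark 4.** Narrow clusters do not force the Hessians to be close to one matrix. Let $q$ be a quadratic with eigenvalues $\lambda_j$, and let $R(\theta)$ be a rotation in a fixed plane. For small $\alpha>0$, the function $q\big(R(\alpha\log(1+\|x\|^2))x\big)$ satisfies Assumption 1. If the plane mixes two eigenspaces of $q$, the corresponding eigenspaces of the Hessian make complete turns.

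### 3.4 A bulk with outlying clusters

We apply (3) to a Moreau-type envelope of $f$, and use Algorithm 1 to evaluate the gradient of the envelope.

**Theorem 3.** *There is an absolute constant $C'$ with the following property. Let Assumption 1 hold with $S=S_0\cup I_1\cup\dots\cup I_k$, where $k\ge1$ and $S_0\subset[-L_0,L_0]$ is nonempty and compact. Suppose that the centers are separated as in (4), and that*

$$0<\delta_j\le Q^{-C'},\qquad |\lambda_j|\ge Q^{2C'}L_0,$$

*where $Q$ is computed from $n(S)$ and the condition number of $S$. Then a method storing $\mathcal O(1)$ vectors reduces $\|g\|$ by any factor $\epsilon\in(0,1)$, from every starting point, with at most*

$$(L_0/\mu)^2\,Q^{C}\log(2/\epsilon)$$

*gradient evaluations.*

If $S_0=[\mu,L_0]$ or $S_0=[-L_0,-\mu]\cup[\mu,L_0]$, then $L_0/\mu=\mathcal O(n(S)^2)$. The bound is then $Q^C\log(2/\epsilon)$.

## 4 Conclusion

For the spectra in Remark 2, Theorem 2 and the last paragraph, the worst-case Krylov count also governs the nonlinear problem, up to a polynomial in the stated parameters. This holds globally and needs only a constant number of vectors. Whether it holds for every compact set $S$ remains open.

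## A Details of the two-point method

### A.1 Nonlinear resolvents

We use Hadamard's theorem [17, Theorem 5.3.10]: a $C^1$ map of $\mathbb R^d$ whose Jacobians are invertible, with inverses of norm at most $K$, is a diffeomorphism of $\mathbb R^d$. Its inverse is then $K$-Lipschitz.

**Lemma 1.** *Under Assumption 1, for real $z\notin S$, the map $x\mapsto g(x)-zx$ has an inverse $Y_z$ with Lipschitz constant $1/\operatorname{dist}(z,S)$. Moreover, $Y_z=\nabla\psi_z$, where*

$$\psi_z(v)=\langle v,y\rangle-f(y)+\tfrac z2\|y\|^2,\qquad y=Y_z(v),$$

*and $\nabla^2\psi_z(v)=(\nabla^2f(y)-zI)^{-1}$, $\partial_z\psi_z(v)=\frac12\|y\|^2$.*

*Proof.* The first statement is Hadamard's theorem. The expression defining $\psi_z$ is stationary in $y$, which gives the derivative formulas. □

The case $z=0$ gives the unique solution of (1), and

$$\|g(x)-g(y)\|\ge\mu\|x-y\|. \tag{5}$$

### A.2 Proof of Theorem 1

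Rescale $f$ so that $L=1$. Define

$$\ell(x,a)=f(x+a)-f(x-a)-4\|a\|^2,\qquad \Phi(x)=\max_a\ell(x,a).$$

The Hessian of $\ell$ in $a$ lies between $-10I$ and $-6I$. The maximizer $a^*=a^*(x)$ is the fixed point of $a\mapsto(g(x+a)+g(x-a))/8$. This expression is $\frac14$-Lipschitz in each argument, so $a^*$ is $\frac13$-Lipschitz. Since $\ell(x,0)=0$ and $\|4a^*-g(x)\|\le\|a^*\|$,

$$3\|a^*\|^2\le\Phi\le5\|a^*\|^2,\qquad 3\|a^*\|\le\|g(x)\|\le5\|a^*\|. \tag{6}$$

Let $D(x,a)=g(x+a)-g(x-a)$. Then $\nabla\Phi(x)=D(x,a^*)$ is $\frac83$-Lipschitz. By (5),

$$2\mu\|a^*\|\le\|\nabla\Phi\|\le2\|a^*\|. \tag{7}$$

Consider one step $(x,a)\mapsto(x^+,a^+)$. Put $e=\|a-a^*(x)\|$ and $D=D(x,a)$, so that $\|D-\nabla\Phi\|\le2e$. We obtain

$$\Phi(x^+)\le\Phi-\tfrac14\langle\nabla\Phi,D\rangle+\tfrac1{12}\|D\|^2\le\Phi-\tfrac18\|\nabla\Phi\|^2-\tfrac1{24}\|D\|^2+\tfrac12e^2.$$

Also $e^+\le e/4+\|D\|/12$, so $(e^+)^2\le e^2/8+\|D\|^2/72$. For $V=\Phi+e^2$, inequalities (6) and (7) give

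$$V^+\le(1-\mu^2/10)\,\Phi+\tfrac58e^2\le(1-\mu^2/10)\,V.$$

Finally, (6) gives $V_0\le\frac23\|g(x_0)\|^2$ and $\|g\|^2\le\frac{25}3V$. This proves the first claim.

By (6) and (7), $\sqrt V$ is $C$-Lipschitz in $(x,a)$, and $\|g(x\pm a)\|\le C\sqrt V$. Relative gradient errors of size $\nu$ therefore change $\sqrt{V^+}$ by at most $C\nu\sqrt V$. Taking $\nu\le c\mu^2$ proves the second claim. □

## B Details of the scheduled gradient method

Assumptions 1 and 2 hold throughout this appendix. Note that $Q\ge4$. The constant $C_0$ is chosen last, and no other constant in this appendix depends on it.

### B.1 Some useful results

Define

$$F_j=h_jY_{z_j},\qquad \pi_j(x)=h_j\big(x-Y_{z_j}(-z_jx)\big).$$

For a quadratic with Hessian $A$, we have $\pi_j(x)=h_j(A-z_jI)^{-1}g(x)$. This is nearly the projection of $g(x)$ onto cluster $j$. The vectors $\pi_j$ are used only in the analysis.

**Lemma 2.** *The map $F_j$ is $2$-Lipschitz. For all $a,u,v\in\mathbb R^d$ and $\delta_j/\kappa\le|s|\le\kappa/\delta_j$,*

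$$\|F_j(a+sv)-F_j(a)-s(F_j(a+v)-F_j(a))\|\le\eta_j|s|\|v\|, \tag{8}$$

$$\|F_j(a+u+v)-F_j(a+u)-F_j(a+v)+F_j(a)\|\le\eta_j(\|u\|+\|v\|). \tag{9}$$

*Proof.* The eigenvalues of the Jacobian of $F_j$ have the form $h_j/(\lambda-z_j)$ with $\lambda\in S$. They equal $1+\mathcal O(\delta_j^{1/2})$ for $\lambda\in I_j$, and $\mathcal O(\delta_j^{1/2}/\gamma)$ otherwise. This gives the Lipschitz bound.

The map $U=\mathrm{id}-2F_j$ has symmetric Jacobians, with singular values in $[1-\theta,1+\theta]$ for $\theta=C\delta_j^{1/2}/\gamma$. By Hadamard's theorem, $U$ changes every distance by a factor in this range.

Consider difference quotients of $s\mapsto U(a+sv)$. Split an interval into two parts of relative lengths $\alpha$ and $1-\alpha$, with quotients $A$ and $B$. The quotient over the whole interval is $T=\alpha A+(1-\alpha)B$, and

$$\alpha\|A-T\|^2+(1-\alpha)\|B-T\|^2=\alpha\|A\|^2+(1-\alpha)\|B\|^2-\|T\|^2\le4\theta\|v\|^2.$$

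Thus $\|A-T\|\le\sqrt{8\theta}\,\|v\|$ whenever $\alpha\ge\frac12$.

At most $3+|\log_2|s||$ such comparisons connect $[0,1]$ to the interval with endpoints $0$ and $s$. For $s<0$, we pass through $[-1,1]$. This gives (8), because $C\sqrt\theta\log(e\kappa/\delta_j)\le\eta_j$ for large $C_0$.

For (9), apply the case $\alpha=\frac12$ to the two diagonals of the parallelogram, which have the same midpoint. □

**Lemma 3.** *Let $x^+=x-g(x)/\zeta$ be a step of Algorithm 1, and let $s=z_j/\zeta$ for any $j$. Then $\|\pi_j(x)\|\le2\|g(x)\|$, and*

$$\|\pi_j(x^+)-(1-s)\pi_j(x)\|\le2\eta_j|s|\,\|g(x)\|. \tag{10}$$

*Proof.* Put $a=-z_jx$ and $v=g(x)$. Then $F_j(a+v)=h_jx$ and $-z_jx^+=a+sv$. Hence

$$\pi_j(x)=F_j(a+v)-F_j(a),\qquad \pi_j(x^+)=F_j(a+v)-F_j(a+sv)-h_jv/\zeta.$$

Apply Lemma 2, and use $h_j\le\eta_j|z_j|$. □

The next lemma replaces the identity that spectral projections sum to $I$.

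**Lemma 4.** *There is an absolute constant $C_1$ such that $\|g(x)\|\le Q^{C_1}\max_j\|\pi_j(x)\|$ for all $x$.*

*Proof.* Fix $x$ with $g(x)\ne0$. Replace $f$ by $y\mapsto f(x-y)-f(x)+\langle g(x),y\rangle$. The new function satisfies Assumption 1, and its value and gradient vanish at $0$. Its map $F_j$ sends $v_0:=g(x)$ to the original vector $\pi_j(x)$.

A rescaling $f(\alpha\,\cdot)/\alpha^2$ lets us assume $\|v_0\|=1$. From now on, $f,g,Y_z,F_j$ refer to this normalized function. We must show that $\max_j\|F_j(v_0)\|\ge Q^{-C_1}$.

In Steps 1 and 2 we fix $j$ and omit it from the notation. Put $w=\delta|\lambda|$, $\Gamma=\gamma|\lambda|/2$ and $\chi(y)=f(y)-\frac\lambda2\|y\|^2$. All other clusters are at distance at least $\Gamma$ from $\lambda$.

*Step 1: $F$ detects approximate eigenvectors.* We show that, for a small absolute constant $c_1$,

$$\|\nabla\chi(u)\|\le c_1^2\Gamma\|u\|\quad\Longrightarrow\quad\|F(hu)\|\ge\tfrac34h\|u\|. \tag{11}$$

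For $z=\lambda-2w$, we have $\nabla^2\psi_z\succeq-(2/\Gamma)I$. With $v=\nabla\chi(y)+2wy$, this gives

$$0=\psi_z(0)\ge\psi_z(v)-\langle y,v\rangle-\|v\|^2/\Gamma=-\chi(y)-w\|y\|^2-\|v\|^2/\Gamma.$$

The choice $z=\lambda+2w$ gives the opposite estimate. Since $8w\le\Gamma$,

$$|\chi(y)|\le2w\|y\|^2+2\|\nabla\chi(y)\|^2/\Gamma. \tag{12}$$

For $h\le s\le s_0:=c_1\Gamma$, let $y_s=Y_{\lambda-s}(su)$. The map $Y_{\lambda-s}$ is $(2/s)$-Lipschitz. Thus $\|y_s\|\le2\|u\|$ and $\nabla\chi(y_s)=s(u-y_s)$. By (12),

$$|\chi(y_s)|\le C(w+s^2/\Gamma)\|u\|^2.$$

Put $q(s)=\frac12\|u-y_s\|^2$. The point $y_s$ is critical for $\chi+\frac s2\|u-\cdot\|^2$, so $\frac d{ds}\big(\chi(y_s)+sq(s)\big)=q(s)$. Equivalently,

$$\frac d{ds}\Big(q(s)+\frac{\chi(y_s)}s\Big)=-\frac{\chi(y_s)}{s^2}.$$

Integrating gives $q(h)\le q(s_0)+C(w/h+c_1)\|u\|^2$.

Moreover, $u=Y_{\lambda-s_0}(s_0u+\nabla\chi(u))$, so $\|u-y_{s_0}\|\le2c_1\|u\|$. For small $c_1$, we conclude that $\|u-y_h\|\le\frac14\|u\|$. Since $F(hu)=hy_h$, this proves (11).

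*Step 2: a bound on the resolvent near a cluster.* Let $\max_j\eta_j\le\beta\le c$. Call $v$ *$\beta$-dark* if $\|v\|\le2$ and $\|F_j(v)\|\le\beta$ for all $j$. For such $v$, put $b=\beta\Gamma$ and $y=Y_{\lambda-b}(v)$. We claim that

$$\|y\|\le4/(c_1^2\Gamma). \tag{13}$$

Suppose not. Since $\nabla\chi(y)=v-by$, the hypothesis of (11) holds for $y$. Then (11) and (8) give

$$\|F((b-h)y)\|\ge(\tfrac34-\eta)(b-h)\|y\|.$$

On the other hand, $F(v-(b-h)y)=hy$ exactly. Hence (9) gives

$$\|F((b-h)y)\|\le\beta+h\|y\|+\eta(2+2b\|y\|).$$

Both $h/b$ and $\eta$ are small, so $\frac12b\|y\|\le3\beta$. This means $\|y\|\le6/\Gamma$, a contradiction.

*Step 3: a sum rule.* Call $\tau>0$ *admissible* if $\big||\lambda_j|-\tau\big|\ge\gamma\tau/20$ for all $j$. In that case, $\operatorname{dist}(\pm\tau,S)\ge c\gamma\tau$.

Every interval $[T,2T]$ contains an admissible number. Indeed, by (4), the centers of each sign exclude at most one of $T$, $T(1+\gamma/4)$ and $T(1+\gamma/2)$.

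Suppose that $v$ is $\beta$-dark, $\tau$ is admissible, and $\|Y_0(v)\|\le16/\tau$. We show that

$$\tau^2\|Y_{-\tau}(v)\|^2\le Ck\sqrt\beta/\gamma^4. \tag{14}$$

Let $\Psi(z)=\psi_z(v)$. Off $S$, its derivative is $\frac12\|Y_z(v)\|^2$. It tends to $0$ at $\pm\infty$.

For $z,z'\notin S$ and $y=Y_z(v)$, we have $Y_{z'}(v+(z-z')y)=y$. The Lipschitz bound for $Y_{z'}$ and Taylor's inequality for $\psi_{z'}$ at this point give

$$\|Y_{z'}(v)\|\le\Big(1+\frac{|z-z'|}{\operatorname{dist}(z',S)}\Big)\|y\|, \tag{15}$$

$$\Psi(z')\ge\Psi(z)-\frac{(z'-z)^2\|y\|^2}{2\operatorname{dist}(z',S)}\qquad(z'>z). \tag{16}$$

Choose an admissible $\tau'\in[\sqrt\beta\tau,2\sqrt\beta\tau]$. Remove from the real line the interval $[-\tau',\tau']$, and the intervals $[\lambda_j-b_j,\lambda_j+b_j]$ with $|\lambda_j|>\tau'$. These intervals are disjoint and cover $S$.

- By (15), $\|Y_{-\tau'}(v)\|\le C/(\gamma\tau)$. By (16), $\Psi$ decreases across the central interval by at most $C\sqrt\beta/(\gamma^3\tau)$.
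- By (13) and (16), it decreases across each other interval by at most $C\beta/\Gamma_j\le C\sqrt\beta/(\gamma\tau)$.

On the remaining set, $\Psi$ is nondecreasing. That set contains an interval of radius $c\gamma\tau$ around $-\tau$. By (15), $\Psi$ increases there by at least $c\gamma\tau\|Y_{-\tau}(v)\|^2$. The total change of $\Psi$ is zero, so (14) follows.

*Step 4: passing through all scales.* Suppose that $\|F_j(v_0)\|\le\beta_0:=Q^{-C_1}$ for all $j$. For large $C_0$, we also have $\eta_j\le\beta_0$.

Choose admissible numbers $\tau_i\in[8^i\mu/2,\,8^i\mu]$ for $i=0,\dots,m$, stopping when $\tau_m\ge L$. Then $m+1\le C\log(e\kappa)$. Define

$$y_i=Y_{-\tau_i}(v_i),\qquad v_{i+1}=v_i-\tau_iy_i=g(y_i).$$

We prove by induction that

$$\tau_i\|y_i\|\le\frac1{4(m+1)}. \tag{17}$$

We have $F_j(v_i-(\tau_i+z_j)y_i)=h_jy_i$. Apply (8) with base point $v_i$, direction $-(\tau_i+z_j)y_i$, and $s=\tau_i/(\tau_i+z_j)$. Since $h_j\le\eta_j|\tau_i+z_j|$,

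$$\|F_j(v_{i+1})\|\le\Big|\frac{z_j}{\tau_i+z_j}\Big|\,\|F_j(v_i)\|+2\eta_j\tau_i\|y_i\|.$$

Any product of these multipliers over distinct indices $i$ is at most $C/\gamma$. To see this, note that $\tau_{i+1}\ge4\tau_i$. The factors with $\tau_i\le|z_j|/2$ have a bounded product, and those with $\tau_i\ge2|z_j|$ are at most $1$. At most one factor remains, and it is at most $C/\gamma$.

Assume that (17) holds for all indices below $i$. Then $v_i$ is $\beta$-dark with $\beta=C\beta_0/\gamma$. Also $\|Y_0(v_i)\|\le16/\tau_i$. This follows from $Y_0(v_i)=y_{i-1}$ for $i\ge1$, and from Lemma 1 for $i=0$. Inequality (14) now gives (17) at index $i$, provided that $C_1$ is large.

Summing (17) gives $\|v_{m+1}\|\ge\frac34$. However, $\|v_{m+1}\|\le L\|y_m\|\le\tau_m\|y_m\|\le\frac14$. This contradiction completes the proof. □

### B.2 Properties of the weights

Two facts follow from the selection rule. When octave $t$ is selected, $M$ is attained in an octave at most $t$. While a round in octave $t$ is open, no weight in an octave at most $t$ changes.

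**Lemma 5.** *After a gradient step in octave $t$, every weight satisfies*

$$W_l\ge\tfrac14r_l\,2^{t(l)-t}M, \tag{18}$$

*where $M$ is the maximum before that step.*

*Proof.* We maintain two invariants, both of which hold initially:

$$\rho(l,m)W_l\ge r_lW_m\qquad(t(l)=t(m)), \tag{19}$$

$$W_l\ge\tfrac14r_l\min\{1,2^{t(l)-t(m)}\}W_m\qquad(\text{all }l,m). \tag{20}$$

Consider a gradient step in octave $t$. It preserves (19), because it scales each octave uniformly. Applying (20) to a maximizer before the step, and then updating $W_l$, gives (18).

If $t(m)\le t$ or $t(l)\ge t(m)$, the ratio $W_l/W_m$ does not decrease. In the remaining case, $W_m<M/4$ before the step, so $W_m\le2^{t(m)-t}M$ after it. Then (20) follows from (18).

Now close a round in octave $t$ with pivot $j$. If $\rho(m,j)\le\rho(l,j)$, the ratio in (19) does not decrease. Otherwise $\rho(m,j)\le\rho(l,m)$, and

$$\rho(l,m)\rho(l,j)W_l\ge\rho(m,j)\,r_lW_j\ge r_l\,\rho(m,j)W_m.$$

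This is (19) for the new weights.

For $l$ in octave $t$, the new weight is at least $r_lW_j\ge r_lM/4$, because $M$ has the same value as at the opening of the round. All other weights are unchanged, and no weight increases. Hence (20) is preserved. □

Write $W_l(s)$ for the weight after action $s$. Let $A_l(s,s')$ be the product of $|1-z_l/\zeta|$ over the gradient steps among actions $s+1,\dots,s'$.

**Lemma 6.** *There is an absolute constant $C_3\ge1$ such that*

$$A_l(0,s')\le C_3W_l(s'),\qquad A_l(s,s')\le\frac{C_3W_l(s')}{r_lW_l(s)}.$$

*Proof.* A step in an octave $t<t(l)$ contributes at most $2^{t(l)-t+2}$, which is its multiplier on $W_l$.

In an octave $t>t(l)$, the steps come in pairs $\pm\zeta$. Each pair contributes $1-z_l^2/\zeta^2\in[0,1]$. At most two steps of that octave are unpaired within the window. All higher octaves together therefore contribute at most $\prod_{i\ge1}(1+2^{1-i})^2\le C$.

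In octave $t(l)$, a complete round with pivot $j$ contributes

$$|1-\bar z_l^2/\bar z_j^2|\,(1-\bar z_l^2)^8\le8\rho(l,j)(3/4)^8\le\rho(l,j).$$

At most two rounds are incomplete within the window, and they contribute at most $C$.

The only multiplier on $W_l$ not yet accounted for comes from a round that is already open at time $s$. It is at least $r_l$, and it is absent when $s=0$. □

### B.3 The length of the schedule

Let $t_0$ be the lowest occupied octave. The proof of Theorem 2 uses the equality $n=n(S)$ only through the following property, which holds with $\sigma=0$.

**(H)** There are a real number $\sigma$ and a polynomial $p$ of degree at most $n$, with $p(0)=1$, such that:

- $|p|\le\frac12$ at some point of modulus at most $2^{t_0+1}$;
- whenever $t(j)>t_0$, we have $|\sigma|\le|\lambda_j|/4$ and $|p|\le\frac12$ on $I_j-\sigma$.

**Lemma 7.** *Under (H), Algorithm 1 takes at most $(k+\log Q)(2n)^C$ gradient steps.*

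*Proof. Step 1: counting rounds.* Let octave $t$ contain $k_t$ clusters. For an occupied octave, define

$$E_t=\min_\nu\sum_{l,m}\nu_l\nu_m\log\frac1{\rho(l,m)}\ \ge\ \log2,$$

where $\nu$ ranges over probability vectors on its clusters. Let $N_t$ count the rounds opened in octave $t$ during any finite initial part of the run.

At every opening, $M>Q^{-C_2}$. If no round is open, this is the stopping rule. Otherwise, it follows from the unchanged weights at and below the lowest open round.

Each pivot therefore has weight at least $Q^{-C_2}/4$. Consequently, the successive pivots $j_1,j_2,\dots$ in octave $t$ satisfy

$$\sum_{s'<s}\log\frac1{\rho(j_s,j_{s'})}\le B_t:=C\log Q+C\sum_{i<t}(t-i)N_i.$$

Keep only the $N'\ge N_t-k_t$ rounds whose pivot has appeared before. For these rounds, the diagonal term $\log(1/\rho(j_s,j_s))$ is also at most $B_t$. Summing over all pairs of retained rounds gives $N'^2E_t\le3N'B_t$. Hence

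$$N_t\le k_t+3B_t/E_t. \tag{21}$$

*Step 2: comparison with logarithmic capacity.* For an occupied octave $t>t_0$, let $K_t=\bigcup_{t(j)=t}(I_j-\sigma)$. We claim that

$$\log\big(2^t/\operatorname{cap}K_t\big)\le CE_t. \tag{22}$$

Take a minimizing $\nu$, and spread each mass $\nu_l$ uniformly over $I_l-\sigma$. Put $e(l,m)=\max\{r_l,r_m,|\bar z_l-\bar z_m|\}\le\frac12$.

The mean of $\log(2^t/|\lambda-\lambda'|)$ over clusters $l$ and $m$ is at most $C\log(1/e(l,m))$. For $l=m$, this uses $r_l=\delta_l^{1/20}$. For $l\ne m$, it uses the separation in (4).

If $e(l,m)\le2^{-q}$, then $r_l,r_m\le2^{-q}$, and $\bar z_l,\bar z_m$ lie in equal or adjacent dyadic intervals of length $2^{-q}$. The inequality $2ab\le a^2+b^2$ therefore gives

$$(\nu\otimes\nu)\{e\le2^{-q}\}\le3\,(\nu\otimes\nu)\{\rho\le2^{-q}\}.$$

Summing over $q\ge1$ bounds the mean of $\log(2^t/|\lambda-\lambda'|)$ under the spread measure by $CE_t$. This proves (22).

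*Step 3: a lower bound on the degree.* Write $p(\lambda)=\prod_\xi(1-\lambda/\xi)$, and define

$$U_t=\sum_\xi\log(1+2^t/|\xi|),\qquad D_t=U_{t+1}-U_t\le n\log2.$$

With $\omega=2^t/|\xi|$,

$$D_t-D_{t-1}=\sum_\xi\log\Big(1+\frac{\omega}{2(1+\omega)^2}\Big)\ge c\sum_\xi\min\{\omega,1/\omega\}.$$

By Frostman's theorem [18, Theorem 3.3.4], the equilibrium measure $\nu^*$ of $K_t$ satisfies $\int\log|\lambda-\xi|\,d\nu^*\ge\log\operatorname{cap}K_t$ for every $\xi\in\mathbb C$. On $K_t$, we have $2^{t-2}\le|\lambda|\le2^{t+1}$. It follows that

$$\int\log|1-\lambda/\xi|\,d\nu^*\ge\tfrac13\log(1+\omega)-CE_t\min\{\omega,1/\omega\}.$$

For $\omega\ge16$, this follows from $|1-\lambda/\xi|\ge\omega/4-1$. For $\omega\le\frac14$, it follows from $|1-\lambda/\xi|\ge1-2\omega$. In between, it follows from Frostman's theorem and (22).

Sum over $\xi$ and use $|p|\le1$ on $K_t$. For $t>t_0$, we obtain

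$$D_t\ge D_{t-1}+V_tU_t\ge D_{t-1}+V_t\sum_{t_0\le i<t}D_i, \tag{23}$$

where $V_t=c/E_t$ for occupied octaves and $V_t=0$ otherwise.

We also have $D_{t_0}\ge c$. Otherwise $\sum_\xi2^{t_0}/|\xi|$ would be small, contradicting the first part of (H).

*Step 4: comparing the recursions.* For $\alpha\ge1$, define

$$T^\alpha_{t_0}=1,\qquad T^\alpha_t=T^\alpha_{t-1}+\alpha V_t\sum_{t_0\le i<t}T^\alpha_i.$$

By (23), $T^1_t\le D_t/D_{t_0}\le Cn$.

Since $\sum_{i<t}(t-i)N_i=\sum_{t_0\le i<t}\sum_{i'\le i}N_{i'}$, induction using (21) gives, for a large absolute constant $\alpha$,

$$\sum_{i\le t}N_i+\sum_{i>t}k_i\le C(k+\log Q)\,T^\alpha_t.$$

It remains to compare $T^\alpha$ with $T^1$. The ratios $a^\alpha_t=\sum_{t_0\le i<t}T^\alpha_i/T^\alpha_{t-1}$ satisfy

$$a^\alpha_{t_0+1}=1,\qquad a^\alpha_{t+1}=1+\big(1/a^\alpha_t+\alpha V_t\big)^{-1}.$$

Thus $a^\alpha_t\le a^1_t$. By Bernoulli's inequality,

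$$\frac{T^\alpha_t}{T^\alpha_{t-1}}=1+\alpha V_ta^\alpha_t\le(1+V_ta^1_t)^\alpha=\Big(\frac{T^1_t}{T^1_{t-1}}\Big)^\alpha.$$

Hence $T^\alpha_t\le(Cn)^\alpha$. Each round has 18 gradient steps. The resulting bound holds for every initial part of the run, so the algorithm stops within it. □

### B.4 Proof of Theorem 2

Choose $C_2$ so that $3C_3Q^{C_1-C_2}\le\frac12$. Lemma 7 gives the bound on $N$. In particular, $N\le Q^C$.

Let $x(s)$ be the iterate after action $s$, and let $G=\|g(x_0)\|$. We prove by induction that

$$\|\pi_l(x(s))\|\le3C_3W_l(s)\,G\qquad\text{for all }l. \tag{24}$$

By Lemma 4, this implies

$$\|g(x(s))\|\le3C_3Q^{C_1}M(s)\,G. \tag{25}$$

Inequality (24) holds at $s=0$ by Lemma 3. Assume that it holds before action $s'$.

Consider a gradient step $s\le s'$ in octave $t$. We have $|z_l/\zeta|\le2^{t(l)-t+1}$. By (25) and (18), its error in (10) is at most

$$12C_3Q^{C_1}\eta_l\,2^{t(l)-t}M(s-1)\,G\le48C_3Q^{C_1}\frac{\eta_l}{r_l}W_l(s)\,G.$$

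Unrolling (10) and applying Lemma 6 gives

$$\|\pi_l(x(s'))\|\le\Big(2C_3+48C_3^2NQ^{C_1}\frac{\eta_l}{r_l^2}\Big)W_l(s')\,G.$$

Here $\eta_l/r_l^2=\delta_l^{1/10}\le Q^{-C_0/10}$. For large $C_0$, the bracket is at most $3C_3$, which completes the induction.

At termination, $M\le Q^{-C_2}$. Inequality (25) then gives $\|g(x_N)\|\le G/2$. □

## C Details of the combined method

*Proof of Theorem 3.* Take $C'=2C_0+1$ and $\sigma=Q^{C'}L_0$. Define

$$y(x)=Y_{-\sigma}(\sigma x),\qquad \hat g(x)=\sigma(x-y(x)).$$

By Lemma 1, $\hat g$ is the gradient of the $C^2$ function $\frac\sigma2\|x\|^2-\psi_{-\sigma}(\sigma x)$. Its Hessian eigenvalues have the form $\sigma\lambda/(\lambda+\sigma)$ with $\lambda\in S$, so their moduli lie in $[\mu/2,2\sigma]$.

The point $y(x)$ solves the inner equation $g(y)+\sigma(y-x)=0$, whose residual at $y=x$ is $g(x)$. Therefore

$$\tfrac12\|\hat g(x)\|\le\|g(x)\|\le2\kappa\|\hat g(x)\|. \tag{26}$$

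The Jacobians of the inner equation have their spectra in

$$[\sigma-L_0,\sigma+L_0]\cup\bigcup_j(I_j+\sigma).$$

These $k+1$ clusters have relative half-widths at most $2Q^{-C'}$, separation at least $\gamma/2$, and condition number at most $\kappa$. The first cluster is alone in the lowest octave.

Property (H) holds with this shift $\sigma$ and the polynomial defining $n(S)$. With that value of $n$, the size parameter of the inner problem is at most $4Q\le Q^2$. The proof of Theorem 2 therefore applies, and a cycle of at most $Q^C$ steps halves the inner residual.

Start the inner iteration at $y=x$. By Lemma 1 and (26), $\mathcal O(\log(\kappa/\nu))$ cycles evaluate $\hat g(x)$ with relative error $\nu$. Take $\nu=c(\mu/\sigma)^2$. Each evaluation of $\hat g$ then costs at most $Q^C$ gradients of $f$.

Apply Theorem 1 to $\hat g$. By (26), $\mathcal O\big((\sigma/\mu)^2\log(4\kappa/\epsilon)\big)$ outer steps reduce $\|g\|$ by the factor $\epsilon$. Multiplying the two counts gives the stated bound. Both loops store $\mathcal O(1)$ vectors. □

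## D Limitations

We do not prove polynomial equivalence for every spectrum. Theorem 2 requires narrow, separated clusters. Theorem 3 allows one unrestricted part of the spectrum, which must lie far below the others in modulus.

The exponent in Theorem 2 is not optimized, and we do not know whether a loss beyond $\mathcal O(n)$ is necessary. For $S=[-L,-\mu]\cup[\mu,L]$, a gap remains between the lower bound $\Omega(\kappa)$ and our upper bound $\mathcal O(\kappa^2)$.

Our methods need spectral information in advance, whereas Min-AM estimates it while running. The results do not show that Min-AM itself has these global rates. The constants in Theorems 2 and 3 are large, and we make no claim about practical performance.
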